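# More pretraining data can make transformers worse metalearners

Claude

*Autonomous unpublished manuscript*

## Abstract

Magen and Vardi showed that linear attention, trained by gradient descent on Gaussian mixture tasks whose means share a $k$-dimensional subspace of $\mathbb R^d$, is an almost optimal metalearner. Their theorem bounds the number of tasks $B$ and the number of examples per task $N$ from below, and asks that the signal strength satisfy $R^2\gtrsim\log B$. We ask whether more pretraining data can destroy this ability, and show that it can.

For constant $R$ and $kd\ll B\ll d^2$, we determine the in-context sample complexity of the trained transformer, including its leading constant. It equals that of the Bayes learner who knows the subspace, multiplied by an explicit U-shaped function of $\theta=NB/(kd^2)$. The transformer is optimal up to a constant exactly when $NB\asymp kd^2$, and its best constant lies between $1+4/R^2$ and $1+8/R^2$. When $NB\gg d^3$, it is worse than a learner with no pretraining. The deterioration affects every weight matrix that fits the pretraining set.

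For growing $R$ and $N\ge d/R^2$, we find a sharp threshold at $R^2=2\log(B/kd)$. Above it, the trained weights converge to the projection onto the subspace. Below it, the transformer is suboptimal by a power of $d$, which we compute.

## 1 Introduction

A pretrained transformer can learn a new task from a few examples in its prompt. One explanation of this *in-context learning* is that pretraining performs metalearning: it extracts what the tasks have in common, so that the prompt only has to identify what remains.

Magen and Vardi [1] made this precise for linear classification. Each task is a mixture of two Gaussians with means $\pm\mu$, where $\|\mu\|=R$ and $\mu$ lies in an unknown $k$-dimensional subspace of $\mathbb R^d$. At constant signal strength, a learner who knows the subspace needs about $k$ examples of a new task, and one who does not needs about $d$. They proved that linear attention trained to convergence matches the informed learner up to logarithmic factors when
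$$B\gtrsim kd/R^2,\qquad N\gtrsim d/R^2,\qquad R^2\gtrsim\log B .$$

The first two conditions ask for enough data. The third looks like the cost of a union bound. For a fixed task distribution, however, it is an *upper* bound on the amount of data. This leads to our question:

> *Can a transformer that is a near-optimal metalearner stop being one when it is pretrained on more data from the same task distribution? If so, how much data is the right amount?*

### 1.1 Our contribution

We keep the data, the architecture and the training rule of [1].

- **An exact law.** For constant $R$ and $kd\ll B\ll d^2$, the transformer needs $(1+o(1))\kappa_R(\theta)$ times as many in-context examples as the Bayes learner who knows the subspace. Here $\theta=NB/(kd^2)$, and $\kappa_R(\theta)\asymp\theta+1/\theta$ is explicit (Theorem 3.1).
- **An optimal amount of data.** The function $\kappa_R$ has a unique minimizer, and its minimum lies in $(1+4/R^2,\,1+8/R^2)$ (Proposition 3.2). Past the minimizer, both more tasks and longer pretraining prompts hurt.
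- **A lower bound for all interpolators.** The increasing branch of the law holds as a lower bound for every weight matrix that classifies all pretraining queries correctly (Theorem 3.3).
- **A sharp threshold.** The logarithm in the condition of [1] is necessary, and the transition is at $R^2=2\log(B/kd)$. We determine the behavior on both sides (Theorem 3.4).

### 1.2 Related Work

**In-context classification and metalearning.** The closest work is [1], which builds on Frei and Vardi [2] and was extended to several classes by Yoon and Yun [3]. These papers give upper bounds for the max-margin transformer when the signal is strong enough that the Bayes rule itself fits the pretraining set. Rysmakhanov et al. [4] derive cavity predictions for isotropic logistic tasks with $B\propto d^2$, in the regime where the training objective has a finite minimizer. To our knowledge, neither the law in $\theta$ nor the threshold in $R$ has appeared before.

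**Pretraining length.** Lu et al. [5] found double descent and non-monotonicity in context length for in-context regression with $B\propto d^2$. Lee et al. [6] and Gu et al. [7] show that long training prompts can hurt regression on short test prompts. In those two works, the population optimum depends on the training length. Here one matrix is Bayes optimal at every length, and the harm comes from fitting a finite sample. Uzunoglu et al. [8] observe that language model performance can decline as the pretraining window grows. We do not claim that the mechanism is the same.

**Implicit regularization and interpolation.** Shamir [9] showed that nearly orthogonal junk features turn the max-margin problem into squared hinge loss minimization over a fixed number of informative coordinates. This idea underlies Theorem 3.1. In our problem the informative block has growing dimension $kd$, its norm penalty survives in the limit, and the junk block affects the test error. Lower bounds for all interpolators appear in Muthukumar et al. [10] and Wald et al. [11], and Mallinar et al. [12] study interpolation under covariate shift. We also use the small-ball method of Mendelson [13] and a restricted isometry theorem of Adamczak et al. [14].

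## 2 Preliminaries

**Notation.** All limits are as $d\to\infty$, and the other parameters may depend on $d$. We write $a\ll b$ for $a=o(b)$, and *whp* for "with probability tending to one". For random quantities, $o(\cdot)$ is meant in probability. The letter $\zeta$ denotes a standard Gaussian and $\Phi$ its distribution function. Positive constants $c,C$ may change from line to line and may depend on parameters that are declared fixed.

### 2.1 Data Generation Setting

Fix $P\in\mathbb R^{d\times k}$ with orthonormal columns, and let $\Pi=PP^\top$. A pretraining task has mean $\mu=P\mu'$, with $\mu'$ uniform on the sphere of radius $R$ in $\mathbb R^k$. It contains $N+1$ independent examples
$$x_i=y_i\mu+z_i,\qquad y_i\sim\mathsf{Unif}\{\pm1\},\quad z_i\sim\mathsf N(0,I_d).$$
The last example is the query. We draw $B$ independent tasks, indexed by $\tau$. A test task is drawn in the same way, with $(\tilde R,M)$ in place of $(R,N)$. Unless stated otherwise, $\tilde R>0$ is fixed.

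### 2.2 Attention Model & Implicit Bias

Linear attention with weights $W\in\mathbb R^{d\times d}$ predicts the sign of $(\frac1N\sum_{i\le N}y_ix_i)^\top Wx_{N+1}$. Put
$$u=\frac1N\sum_{i\le N}y_ix_i,\qquad v=y_{N+1}x_{N+1}.$$
Given $\mu$, these are independent, with laws $\mathsf N(\mu,I_d/N)$ and $\mathsf N(\mu,I_d)$. The margin on a task is $u^\top Wv$. We let $\mathrm{Err}_M(W)$ be the probability that $u^\top Wv\le0$ on a test task.

If the pretraining set is separable, gradient descent on the logistic or exponential loss, with a small enough step size, converges in direction [15] to
$$W_{\rm MM}=\arg\min\{\|W\|_F:\ u_\tau^\top Wv_\tau\ge1\ \text{ for all }\tau\le B\}.\tag{1}$$
As in [1], "the trained transformer" refers to this matrix.

### 2.3 Benchmarks & Effective Dimension

**Remark 2.1.** The Bayes rule of a learner who knows $P$ is $W=\Pi$, for every $M$. Indeed, with $b=P^\top\sum_{i\le M}y_ix_i$, the posterior of the query label $y$ is proportional to $\mathbb E_{\mu'}\exp\langle\mu',b+yP^\top x_{M+1}\rangle$. This is increasing in $\|b+yP^\top x_{M+1}\|$. In the same way, $W=I_d$ is the Bayes rule without pretraining when $P$ is uniformly random.

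For $W\neq0$, define the *effective dimension* and the learning curve
$$k_{\rm eff}(W)=k\,\frac{\|W\|_F^2}{\|P^\top W\|_F^2}\in[k,\infty],\qquad \mathcal E(s)=\Phi\Bigg(-\frac{\tilde R^2}{\sqrt{\tilde R^2+1/s}}\Bigg).$$
Thus $k_{\rm eff}(\Pi)=k$ and $k_{\rm eff}(I_d)=d$. The curve $\mathcal E$ decreases from $1/2$ to $\Phi(-\tilde R)$. The next lemma, proved in Appendix A, shows that $k_{\rm eff}$ measures in-context sample complexity.

**Lemma 2.2.** *Let $W=W_d$ be a sequence of nonzero matrices.*

*(i) If $M\tilde R^2(1+\tilde R^2)\ll k_{\rm eff}(W)$, then $\mathrm{Err}_M(W)\to1/2$. Here $\tilde R$ may depend on $d$.*

*(ii) If $\|P^\top W-P^\top\|_F\ll\sqrt k$ and $\|W\|_{\rm op}\ll\|W\|_F$, then $\sup_M|\mathrm{Err}_M(W)-\mathcal E(M/k_{\rm eff}(W))|\to0$.*

In particular, when $k\to\infty$, the two benchmarks have errors $\mathcal E(M/k)+o(1)$ and $\mathcal E(M/d)+o(1)$.

## 3 Main Results

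We begin with constant signal strength.

**Assumption A.** $R>0$ is fixed, $kd\ll B\ll d^2$, and $N\ge k\vee\log d$.

Let $S_0\sim\mathsf N(R^2,R^2)$, which is the law of the margin $\mu^\top v$. Define
$$L(a)=\mathbb E(1-aS_0)_+^2,\qquad a_\theta=\arg\min_{a\in\mathbb R}\{a^2+\theta L(a)\},\qquad \kappa_R(\theta)=1+\frac{\theta L(a_\theta)}{a_\theta^2}.$$

**Theorem 3.1.** *Suppose Assumption A holds, and let $\theta=NB/(kd^2)$, which may tend to $0$ or $\infty$. Then whp $W_{\rm MM}$ exists, and*
$$k_{\rm eff}(W_{\rm MM})=(1+o(1))\,k\,\kappa_R(\theta).$$
*If also $k\kappa_R(\theta)\to\infty$, for instance if $k\to\infty$, then*
$$\sup_{M\ge1}\Big|\mathrm{Err}_M(W_{\rm MM})-\mathcal E\Big(\frac{M}{k\,\kappa_R(\theta)}\Big)\Big|\to0\quad\text{in probability.}$$

**Proposition 3.2.** *Fix $R>0$. The function $\kappa_R$ strictly decreases up to a unique minimizer and strictly increases after it, and*
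$$1+\frac4{R^2}<\min_{\theta>0}\kappa_R(\theta)<1+\frac8{R^2}.$$
*As $\theta\to0$, $\kappa_R(\theta)\sim1/(R^4\theta)$. As $\theta\to\infty$, $\kappa_R(\theta)/\theta$ tends to a positive constant. Moreover, $a_\theta\asymp1\wedge\theta$.*

These results have several consequences under Assumption A.

- **Only the total amount of data matters.** We have
$$k_{\rm eff}(W_{\rm MM})\asymp\frac{k^2d^2}{NB}+\frac{NB}{d^2}.$$
This is $O(k)$ if and only if $NB\asymp kd^2$.
- **The transformer is never exactly optimal.** Let $k\to\infty$ and fix a target error in $(\Phi(-\tilde R),1/2)$. For every choice of $N$ and $B$, the transformer whp needs more than $1+4/R^2$ times as many examples as the Bayes learner.
- **More tasks hurt.** For $N=d$ we get $k_{\rm eff}\sim c_RB/d$ throughout the range of $B$. Doubling the number of tasks doubles the prompt length needed at test time.
- **Pretraining can be worse than none.** If $d\ll M\ll NB/d^2$, the trained transformer has error tending to $1/2$, while the untrained matrix $I_d$ has error tending to the optimum $\Phi(-\tilde R)$.
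- **Validation error does not reveal the problem.** If $\theta\to\infty$, then $k_{\rm eff}\asymp NB/d^2\ll N$. The error on fresh prompts of the training length is therefore asymptotically optimal.

For example, $k=d^{1/4}$ and $B=d^{3/2}$ give:

| Examples per task $N$ | $d^{1/4}$ | $d^{3/4}$ | $d$ | $d^2$ |
|---|---|---|---|---|
| Order of in-context sample complexity | $d^{3/4}$ | $d^{1/4}$ | $d^{1/2}$ | $d^{3/2}$ |

A different implicit bias cannot remove the deterioration. Let $B_{\rm err}=B\,\Phi(-R)$, the expected number of pretraining queries that are misclassified even when $\mu$ is known.

**Theorem 3.3.** *Suppose $k\ll d$, $R\ge1$, $B\le d^{O(1)}$ and $B_{\rm err}\ge kd\log^2d$. Let $N$ be arbitrary. Then whp every $W\ne0$ with $u_\tau^\top Wv_\tau\ge0$ for all $\tau$ satisfies*
$$k_{\rm eff}(W)\ge cN\min\Big\{\frac{B_{\rm err}}{d^2},\ \frac1{\log^7d}\Big\},$$
*where $c>0$ is an absolute constant.*

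Next we determine how large $R$ must be to avoid this. We use the condition on $N$ from [1].

**Assumption B.** For fixed $c_0\in(0,1)$ and $\gamma>0$, we have $k\le d^{1-c_0}$, $kd^{1+c_0}\le B\le d^{1/c_0}$, $N\ge d/R^2$, and
$$R=\gamma R_*,\qquad R_*=\sqrt{2\log\frac B{kd}}.$$

**Theorem 3.4.** *Suppose Assumption B holds.*

*(a) If $\gamma>1$, then whp $W_{\rm MM}$ exists, and*
$$\|R(R-R_*)\,W_{\rm MM}-\Pi\|_F=o(\|\Pi\|_F).$$
*Hence $k_{\rm eff}(W_{\rm MM})=(1+o(1))k$. If $k\to\infty$, the error is within $o(1)$ of the Bayes error, uniformly in $M$.*

*(b) If $\gamma<1$ and $B_{\rm err}\le d^{2-c_0}$, then whp $W_{\rm MM}$ exists, and*
$$\frac{k_{\rm eff}(W_{\rm MM})}k=\frac Nd\Big(\frac B{kd}\Big)^{1-\gamma^2+o(1)}.$$

The ratio in (b) is at least a positive power of $d$. If $\gamma<1$ and $B_{\rm err}>d^{2-c_0}$, Theorem 3.3 still gives such a power whenever $W_{\rm MM}$ exists. For $N=d^{1+\nu}$, the ratio tends to one for every $\gamma>1$ and exceeds $d^\nu$ for every $\gamma<1$, so its exponent jumps at the threshold.

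**Remark 3.5 (the ability is first learned and then lost).** The first gradient step from zero is a positive multiple of $W_1=\frac k{R^2B}\sum_\tau u_\tau v_\tau^\top$. This matrix has mean $\Pi$, and
$$\frac1k\,\mathbb E\|W_1-\Pi\|_F^2\le\frac{k\,(R^2+d/N)(R^2+d)}{R^4B}.$$
The bound tends to zero under Assumption B, and under Assumption A when $\theta\to\infty$. In these cases, if $k\to\infty$, the first iterate is asymptotically Bayes optimal by Lemma 2.2, however poor the limit $W_{\rm MM}$ is.

## 4 Proof Sketch

Split $W$ into a block $A=P^\top W$, which reads the part of the prompt average $u$ inside the subspace, and a block $U$, which reads the rest. The rest is pure noise of size $N^{-1/2}$ per coordinate.

**Memorizing misclassified queries.** About $B_{\rm err}$ queries lie on the wrong side of their task's optimal hyperplane, and an interpolator has to memorize them. The block $A$ has $kd$ parameters. If $B_{\rm err}$ is much smaller than $kd$, it can do so at negligible cost. If $B_{\rm err}$ is much larger, the model must use $U$ to recognize tasks by the noise in their prompts. Equating $B_{\rm err}$ with $kd$ gives $R_*$.

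**The cost of long prompts.** As $N$ grows this noise becomes fainter, so $U$ needs larger weights. Each memorized query adds about $N/d^2$ to $\|U\|_F^2$. At test time, the same weights multiply noise of size $M^{-1/2}$. Hence $M$ must exceed $NB_{\rm err}/d^2$.

**The exact law.** The features read by $U$ are nearly orthogonal, so they act as slack variables, as in [9]. If $A=aP^\top$, the objective $\|W\|_F^2$ becomes approximately
$$ka^2+\frac N{d^2}\sum_\tau(1-a\,u_\tau^\top\Pi v_\tau)_+^2\approx k\big(a^2+\theta L(a)\big).$$
The main step is to prove that $A$ is close to $a_\theta P^\top$ in *relative* error. Comparing objective values does not suffice, because $A$ carries a vanishing fraction of the norm when $\theta\to0$ or $\theta\to\infty$. We instead prove that the KKT system is stable, uniformly in $\theta$.

## 5 Conclusion and Future Directions

In this model, training to convergence preserves the metalearning ability when the misclassified pretraining queries are few compared with $kd$. When they are many, there is an optimal amount of pretraining data, and exceeding it can remove the entire benefit of pretraining.

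Our exact law does not cover $B\asymp kd$, $B\asymp d^2$, or non-separable pretraining sets, and Theorem 3.4 leaves open the critical window around $R_*$. It would also be interesting to find the training time at which the ability is lost, and to learn whether softmax attention memorizes tasks through prompt noise in the same way.

## Appendix A. Proof of Lemma 2.2

For $A\in\mathbb R^{k\times d}$, write $|A|=\|A\|_F/\sqrt k$. Conditioning on $(\mu,v)$ in a test task gives
$$\mathrm{Err}_M(W)=\mathbb E\,\Phi\Big(-\sqrt M\,\frac{\mu^\top Wv}{\|Wv\|}\Big).\tag{2}$$
For every $A$,
$$\mathbb E(\mu'^\top Av)^2\le(1+\tilde R^2)\,\mathbb E\|A^\top\mu'\|^2=\tilde R^2(1+\tilde R^2)|A|^2.\tag{3}$$

(i) Given $\mu$, the singular value decomposition writes $\|Wv\|^2/\|W\|_F^2$ as $\sum_is_i(\zeta_i+b_i)^2$, with independent standard Gaussians $\zeta_i$, $s_i\ge0$ and $\sum_is_i=1$. The Laplace transform of this variable at $t>0$ is at most $\prod_i(1+2ts_i)^{-1/2}\le(1+2t)^{-1/2}$. Taking $t=\delta^{-2}$ gives $\mathbb P(\|Wv\|\le\delta\|W\|_F)\le e\delta$ for all $\delta>0$. Together with (3) for $A=P^\top W$, this shows that the argument of $\Phi$ in (2) tends to zero in probability.

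(ii) By (3), $\mu^\top Wv=\mu^\top v+o(1)$. Since $\mu^\top v$ has the fixed continuous law $\mathsf N(\tilde R^2,\tilde R^2)$, this equals $(1+o(1))\mu^\top v$. Next, $\|W\mu\|\le\tilde R\|W\|_{\rm op}$, while $\|W(v-\mu)\|^2$ has mean $\|W\|_F^2$ and variance at most $2\|W\|_{\rm op}^2\|W\|_F^2$. Hence
$$\|Wv\|^2=(1+o(1))\|W\|_F^2=(1+o(1))k_{\rm eff}(W).$$
Because $\sup_x|\Phi(\lambda x)-\Phi(x)|\to0$ as $\lambda\to1$, the right side of (2) is, uniformly in $M$, within $o(1)$ of $\mathbb E\,\Phi(-\sqrt s(\tilde R^2+\tilde R\zeta))=\mathcal E(s)$, where $s=M/k_{\rm eff}(W)$. ∎

## Appendix B. Proofs for Section 3

Besides standard Gaussian and sub-Gaussian estimates, we use two published results, stated in Appendix C.

### B.1 Notation

Let $[P\ Q]$ be an orthogonal matrix. For a pretraining task, put
$$\xi=P^\top u,\qquad g=\sqrt N\,Q^\top u,\qquad q=(I-\Pi)v,\qquad S=u^\top\Pi v.$$
Then $g\sim\mathsf N(0,I_{d-k})$, $q\sim\mathsf N(0,I-\Pi)$ and $(\mu,\xi,P^\top v)$ are mutually independent. For a matrix $W$, let $A=P^\top W$ and $U=Q^\top W$. Then
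$$u^\top Wv=\xi^\top Av+\frac{g^\top Uv}{\sqrt N},\qquad k_{\rm eff}(W)=\frac{\|W\|_F^2}{|A|^2}=k+\frac{\|U\|_F^2}{|A|^2}.\tag{4}$$
For a fixed $A$, conditionally on $(\mu,\xi)$ and with $w=A^\top\xi$,
$$\xi^\top Av\overset{d}=w^\top\mu+\|w\|\zeta,\qquad |w^\top\mu|\le R\|w\|.\tag{5}$$

Equip $\mathbb R^{k\times d}$ with the norm $|\cdot|$, and $\mathbb R^B$ with $\|r\|_B=\|r\|/\sqrt B$. Inner products below are those of these norms. The following maps are then adjoint:
$$\mathcal ZA=(\xi_\tau^\top Av_\tau)_{\tau\le B},\qquad \mathcal Z^*r=\frac kB\sum_\tau r_\tau\xi_\tau v_\tau^\top .$$
Let $\rho(A)=(1-\mathcal ZA)_+$, taken coordinatewise. Let $Y_\tau=g_\tau v_\tau^\top/d$, and let $K_{\sigma\tau}=\operatorname{tr}(Y_\sigma^\top Y_\tau)$ be their Gram matrix.

### B.2 Proof of Proposition 3.2

Let $m_0=\Phi$ and $m_j(t)=\mathbb E(t-\zeta)_+^j$ for $j=1,2$. Put $h=m_0/m_1$. Direct calculation gives
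$$m_1'=m_0,\qquad m_2'=2m_1,\qquad m_0'=m_1-tm_0,\qquad m_2=tm_1+m_0.$$
Therefore $t+h=m_2/m_1>0$ and $h'=1-h(t+h)$.

By Cauchy–Schwarz, $h(t+h)=m_0m_2/m_1^2>1$, so $h$ is strictly decreasing. It maps $\mathbb R$ onto $(0,\infty)$, since $h>-t$ and $m_1\ge t$. Monotonicity of $h$ also gives $m_2(t)=2\int_{-\infty}^tm_0/h<2m_1(t)/h(t)$. Thus
$$1<h(t+h)<2,\qquad -1<h'<0.\tag{6}$$

Since $L'(0)<0$, we have $a=a_\theta>0$, and the first-order condition is
$$a/\theta=\mathbb E[S_0(1-aS_0)_+].\tag{7}$$
Write $S_0=R^2+R\zeta$ and $t=1/(aR)-R$, so that $1-aS_0=aR(t-\zeta)$. Using $\mathbb E[\zeta(t-\zeta)_+]=-m_0(t)$, we obtain
$$\frac1\theta=R^2m_1(t)\,(R-h(t)),\qquad \kappa_R(\theta)=1+\theta R^2m_2(t)=\frac{R+t}{R-h(t)}.\tag{8}$$
Let $h(t_0)=R$, and note that $R+t_0>0$. The first equation makes $\theta$ a decreasing bijection from $(t_0,\infty)$ onto $(0,\infty)$.

As $t\to\infty$, we have $m_1\sim t$ and $h\to0$, so $\theta\kappa_R\to R^{-4}$ and $a/\theta\to R^2$. As $t\downarrow t_0$, we have $\kappa_R/\theta\to R^2m_2(t_0)$ and $a\to1/(R(R+t_0))$. This proves the asymptotic claims and shows that the minimum is attained. By (8),
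$$\kappa_R-1=\frac{h(t+h)}{h(R-h)}.$$
The denominator is at most $R^2/4$, with equality when $h=R/2$. With (6), this gives both bounds on the minimum.

It remains to prove unimodality. The derivative $d\kappa_R/dt$ has the sign of $R-h+(R+t)h'$, whose own derivative is $(R+t)h''$. So it suffices to show that $h''>0$. Differentiating the equation for $h'$ twice gives
$$h'''=-2h'(1+h')-(t+2h)h''.$$
By (6), $h'''>0$ at every zero of $h''$. If $h''(t_1)\le0$, it follows that $h''<0$ on $(-\infty,t_1)$. There $(t+h)'\ge1+h'(t_1)>0$, which forces $t+h\to-\infty$ as $t\to-\infty$. This contradicts $t+h>0$. ∎

### B.3 Properties of the training set

**Lemma B.1.** *We have $\mathbb P(\|\xi\|\ge R)\ge1/2$. For every $A$, the event $\{\|A^\top\xi\|\ge\frac12\|\xi\|\,|A|\}$ is independent of $\|\xi\|$ and has probability at least $3/16$.*

*Proof.* The first claim holds because $\|\xi\|\ge\xi^\top\mu'/R\sim\mathsf N(R,1/N)$. The law of $\xi$ is orthogonally invariant, so $\omega=\xi/\|\xi\|$ is uniform and independent of $\|\xi\|$. We have $\mathbb E\|A^\top\omega\|^2=|A|^2$. Diagonalizing $AA^\top$ and using $\mathbb E\,\omega_i^2\omega_j^2\le3/k^2$ gives $\mathbb E\|A^\top\omega\|^4\le3|A|^4$. The Paley–Zygmund inequality finishes the proof. ∎

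**Lemma B.2.** *Suppose $k\ll d$, $B\le d^{O(1)}$ and $R\le\log d$.*

*(a) Whp, $\sum_{\tau\in J}(g_\tau^\top Uv_\tau)^2\le Cd^2\|U\|_F^2$ for all $U$ and all sets $J$ of at most $d^2/\log^7d$ tasks, with an absolute constant $C$.*

*(b) Under Assumption A, $\|K-I\|_{\rm op}=o(1)$.*

*Proof.* The matrices $g_\tau v_\tau^\top$ are independent and centered. Whp all of them have Frobenius norm $(1+o(1))d$. If $\|U\|_F=1$, then $g^\top Uv$ has the law of $\zeta\|Uv\|$, and $\|Uv\|\le R+\|U(v-\mu)\|$ has sub-Gaussian norm at most $C(1+R)$. So Lemma C.1 applies with $\psi\le C(1+R)$ and, after padding with zeros, $n=d^2$.

For (a), take $m=B\wedge\lfloor d^2/\log^7d\rfloor$ and $\epsilon=\log^{-2}d$. This gives $\|\sum_{\tau\in J}z_\tau g_\tau v_\tau^\top\|_F^2\le Cd^2\|z\|^2$, and (a) is the adjoint inequality. For (b), take $m=B$ and $\epsilon=(B/d^2)^{1/4}\to0$. ∎

**Lemma B.3.** *Under Assumption A, let $a=a_\theta$, $A_0=aP^\top$ and $r^0=\rho(A_0)=((1-aS_\tau)_+)_\tau$. Whp:*

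*(a) $\mathcal Z$ and $\mathcal Z^*$ have operator norm at most $C$.*

*(b) $\|\rho(A_0+\Delta)-r^0\|_B\ge c|\Delta|$ for every $\Delta\in\mathbb R^{k\times d}$.*

*(c) $\|r^0\|_B^2=L(a)+o(1)$ and $|\mathcal Z^*r^0-A_0/\theta|=o(1)$.*

*Proof.* (a) Let $X_\tau=\pm\sqrt k\,\xi_\tau v_\tau^\top$ with independent random signs. The signs center the $X_\tau$ and do not affect the operator norm. Since $N\ge k$, the vector $\sqrt k\,\xi$ has bounded sub-Gaussian norm. If $\|A\|_F=1$, summing over the columns of $A$ shows that $k\|A^\top\xi\|^2$ has bounded $\psi_1$ norm. By (5), so does $\sqrt k\,\xi^\top Av$.

Since also $N\ge\log d$, whp $\max_\tau\|X_\tau\|_F^2\le Ckd\ll B$. Apply Lemma C.1 with $m=B$, $\epsilon=1/5$ and $n=200B$, padding with zeros. It gives $\|\sum_\tau z_\tau X_\tau\|_F^2\le CB\|z\|^2$ for all $z$, which is (a).

(b) Fix $\Delta$ with $|\Delta|=1$, and let $w=\Delta^\top\xi$. We have $\mathbb E\|\xi\|^2\le R^2+1$. By Markov's inequality and Lemma B.1, with probability at least $3/64$,
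$$\|\xi\|\le2\sqrt{R^2+1}\quad\text{and}\quad\|w\|\ge R/2.$$
Condition on such a pair $(\mu,\xi)$, and suppose for a moment that $v\sim\mathsf N(0,I_d)$. Since $a$ is bounded, $|aS|\le1$ has probability at least a constant $p_0>0$. The event $|w^\top v|<p_0\|w\|/2$ has probability at most $p_0/2$. By the symmetry $v\mapsto-v$, the event
$$H_\Delta=\{|aS|\le1,\ \ \xi^\top\Delta v\le-p_0R/4\}$$
has probability at least $p_0/4$.

By Cauchy–Schwarz, an event of probability $p$ under $\mathsf N(0,I_d)$ has probability at least $p^2e^{-R^2}$ under $\mathsf N(\mu,I_d)$. Hence $\mathbb P(H_\Delta)\ge c$ under the true law. The events $H_\Delta$ are halfspaces in $\xi v^\top$ intersected with one fixed event, so they have VC dimension at most $kd+1\ll B$. By Lemma C.2, whp every $H_\Delta$ contains at least $cB$ tasks. On these tasks, $\rho(A_0+s\Delta)_\tau-r^0_\tau\ge sp_0R/4$ for all $s>0$. This proves (b).

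(c) Realize $S_0$ as $\mu^\top v$. Then $S-S_0=(\xi-\mu')^\top P^\top v$ has mean zero and variance $(k+R^2)/N$. Every fixed moment of $S$, $\|\xi\|$ and $\|v\|/\sqrt d$ is bounded. By Proposition 3.2, $a^2\le C\theta$, so
$$a^2\,\mathbb E(S-S_0)^2\le C\theta k/N=CB/d^2\to0.\tag{9}$$
Thus $\mathbb E(1-aS)_+^2=L(a)+o(1)$, and Chebyshev's inequality gives the first claim.

The vector $q$ is centered and independent of $(\xi,S)$, and the law of $(\xi,P^\top v)$ is invariant under a common orthogonal map. Therefore
$$\mathbb E\,\mathcal Z^*r^0=\mathbb E[S(1-aS)_+]\,P^\top,\qquad \mathbb E\,|\mathcal Z^*r^0-\mathbb E\,\mathcal Z^*r^0|^2\le Ckd/B\to0.$$
The function $f(s)=s(1-as)_+-s=-s\min\{1,as\}$ satisfies $|f'(s)|\le2a|s|$ almost everywhere. By (9) and Cauchy–Schwarz, $\mathbb Ef(S)-\mathbb Ef(S_0)\to0$. Since $\mathbb ES=\mathbb ES_0$, equation (7) gives $\mathbb E[S(1-aS)_+]=a/\theta+o(1)$. As $|P^\top|=1$, the second claim follows. ∎

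The next lemma constructs a matrix that memorizes the tasks with small margin.

**Lemma B.4.** *Under Assumption B, let $(\omega_\tau,n)$ be either $(\xi_\tau/\|\xi_\tau\|,\,k)$ or $(g_\tau/\|g_\tau\|,\,d-k)$. Let $J=\{\tau:S_\tau\le s\}$ for a deterministic $s$, and suppose that whp $|J|\le nd^{1-c}$ for a fixed $c>0$. Then for some $c'>0$, the matrix $D=\frac1d\sum_{\tau\in J}\omega_\tau q_\tau^\top$ whp satisfies*
$$\max_\sigma\big|\omega_\sigma^\top Dv_\sigma-\mathbf 1_{\sigma\in J}\big|\le d^{-c'},\qquad\|D\|_F^2\le2|J|/d.$$

*Proof.* We have $\omega_\sigma^\top Dv_\sigma=\frac1d\sum_{\tau\in J}(\omega_\sigma^\top\omega_\tau)(q_\tau^\top q_\sigma)$. Whp, for all $\sigma\ne\tau$,
$$\|q_\sigma\|^2/d=1+O(k/d+d^{-1/2}\log d),\qquad(\omega_\sigma^\top\omega_\tau)^2\le(\log^2d)/n.$$
The first estimate handles the term $\tau=\sigma$. The $q_\tau$ are independent of $J$ and of all the $\omega$'s. Given $J$, the $\omega$'s and $q_\sigma$, the sum of the remaining terms is therefore a centered Gaussian. When the estimates above hold, its variance is at most $2|J|\log^2d/(nd)\le2d^{-c}\log^2d$. A union bound over $\sigma$ proves the first claim. The second follows from $\|D\|_F^2=\frac1d\sum_{\sigma\in J}\omega_\sigma^\top Dv_\sigma$. ∎

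### B.4 Proof of Theorem 3.1

We work on the events of Lemmas B.2 and B.3. Put $\epsilon=\|K-I\|_{\rm op}=o(1)$. The $Y_\tau$ are linearly independent, so (1) is feasible by (4). Let $A,U$ be the blocks of $W_{\rm MM}$.

**The KKT system.** We have $W_{\rm MM}=\sum_\tau\lambda_\tau u_\tau v_\tau^\top$, where $\lambda_\tau\ge0$ vanishes unless constraint $\tau$ is tight. With $r=(d^2/N)\lambda$,
$$A=\theta\,\mathcal Z^*r,\qquad U=\frac{\sqrt N}d\sum_\tau r_\tau Y_\tau.\tag{10}$$
By (4), the vector of margins is $\mathcal ZA+Kr$. Feasibility and complementary slackness give $r=(1-\mathcal ZA-(K-I)r)_+$. Hence $\|r-\rho(A)\|_B\le\epsilon\|r\|_B$.

Let $\Delta=A-A_0$ and $\delta=\|\rho(A)-r^0\|_B$. Since $L(a)\le L(0)=1$, we have $\|r^0\|_B\le2$. It follows that
$$\|r-\rho(A)\|_B\le2\epsilon(\delta+2).\tag{11}$$

**The block $A$.** Let $E=\mathcal Z^*r^0-A_0/\theta$, so that $|E|=o(1)$. By (10),
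$$\Delta/\theta=\mathcal Z^*(r-r^0)+E.\tag{12}$$
Taking the inner product with $\Delta$ yields
$$0\le\langle\rho(A)-r^0,\mathcal Z\Delta\rangle+\langle r-\rho(A),\mathcal Z\Delta\rangle+\langle E,\Delta\rangle.$$
The first term is at most $-\delta^2$, because $(x_+-y_+)(x-y)\ge(x_+-y_+)^2$. By (11) and Lemma B.3(a),
$$\delta^2\le C\big(\epsilon(\delta+2)+|E|\big)|\Delta|.$$
Lemma B.3(b) gives $|\Delta|\le C\delta$. Therefore $\delta=o(1)$, $|\Delta|=o(1)$ and $\|r-r^0\|_B=o(1)$. Substituting the last bound into (12) also gives $|\Delta|=o(\theta)$. Since $a\asymp1\wedge\theta$,
$$|A/a-P^\top|=o(1).\tag{13}$$

**The block $U$.** We have $L(a)\ge\mathbb P(S_0\le0)=\Phi(-R)$, a positive constant. So (10) and Lemma B.3(c) give
$$\|U\|_F^2=\frac N{d^2}\,r^\top Kr=(1+o(1))\,k\theta L(a).$$
With (4) and (13), this proves $k_{\rm eff}(W_{\rm MM})=(1+o(1))k\kappa_R(\theta)$.

**The test error.** Let $T=(d^2/B)^{1/4}\to\infty$ and $\bar r=r^0\wedge T$. The $r^0_\tau$ have bounded fourth moments, so $\|r-\bar r\|_B=o(1)$. Hence $\|\sum_\tau(r_\tau-\bar r_\tau)Y_\tau\|_F=o(\sqrt B)$.

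Since $B\ge d$, the matrices with columns $g_\tau$ and with columns $v_\tau$ whp have operator norm $O(\sqrt B)$. Thus
$$\Big\|\sum_\tau\bar r_\tau Y_\tau\Big\|_{\rm op}\le CTB/d=C\sqrt B/T.$$
As $\|\sum_\tau r_\tau Y_\tau\|_F\asymp\sqrt B$, we conclude that $\|U\|_{\rm op}=o(\|U\|_F)$.

Now let $W=W_{\rm MM}/a$. Then $\|W\|_F^2=(1+o(1))k\kappa_R(\theta)$, and (13) gives $\|W\|_{\rm op}\le1+o(\|W\|_F)$. If $k\kappa_R(\theta)\to\infty$, Lemma 2.2(ii) applies and gives the formula for the error. ∎

### B.5 Proof of Theorem 3.3

The hypotheses imply $R=O(\sqrt{\log d})$, so Lemma B.2(a) applies. Fix $A$ with $|A|=1$. By Lemma B.1, $\|A^\top\xi\|\ge R/2$ with probability at least $3/32$. By (5) and the standard Gaussian tail bounds for $R\ge1$,
$$\mathbb P\big(\xi^\top Av\le-\tfrac12\big)\ge\tfrac3{32}\,\Phi(-R-1/R)\ge c\,\Phi(-R).$$
These events are halfspaces in $\mathbb R^{kd}$. The error term in Lemma C.2 is $O(kd\log d/B)=o(\Phi(-R))$. So whp, for every $A$ with $|A|=1$, at least $cB_{\rm err}$ tasks satisfy $\xi_\tau^\top Av_\tau\le-1/2$.

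Let $W\neq0$ have nonnegative margins. If $A=0$, then $k_{\rm eff}(W)=\infty$. Otherwise, rescale $W$ so that $|A|=1$. By (4), each of the tasks above has $g_\tau^\top Uv_\tau\ge\sqrt N/2$. Applying Lemma B.2(a) to $m=\lfloor\min\{cB_{\rm err},d^2/\log^7d\}\rfloor$ of them gives
$$mN/4\le Cd^2\|U\|_F^2\le Cd^2\,k_{\rm eff}(W).\qquad∎$$

### B.6 Proof of Theorem 3.4

Put $\beta=B/(kd)$ and $T=\log^2d$. Then $R^2\asymp\log\beta\asymp\log d$, and $\Phi(-xR_*)=\beta^{-x^2+o(1)}$ for each fixed $x>0$.

Whp, $\max_\tau\|\xi_\tau-\mu'_\tau\|\le(\sqrt k+\log d)/\sqrt N=o(R)$. On this event, conditionally on all $(\mu_\tau,\xi_\tau)$, we have uniformly in $\tau$
$$S_\tau\sim\mathsf N\big((1+o(1))R^2,\ (1+o(1))R^2\big).\tag{14}$$
In particular, whp $\max_\tau|S_\tau|\le C\log d$.

**Part (a): upper bound on the norm.** Fix $\eta\in(0,\gamma-1)$. Let $s=R(R-(1+\eta)R_*)$ and $J=\{\tau:S_\tau\le s\}$. By (14), each task belongs to $J$ with conditional probability at most $\beta^{-1-2\eta}$ for large $d$. By Markov's inequality, whp $|J|\le kd\beta^{-\eta}$.

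Take $D$ from Lemma B.4 with $n=k$, and set $W'=\Pi+TPD$. Its margin on task $\sigma$ is
$$S_\sigma+T\|\xi_\sigma\|\big(\mathbf 1_{\sigma\in J}+O(d^{-c'})\big)\ge s-o(1).$$
Its norm is at most $\sqrt k+T\sqrt{2|J|/d}=(1+o(1))\sqrt k$. So $W_{\rm MM}$ exists and has norm at most $(1+o(1))\sqrt k/s$. Let $s_*=R(R-R_*)$ and $W=s_*W_{\rm MM}$. Since $\eta$ is arbitrary,
$$\|W\|_F^2\le(1+o(1))k.\tag{15}$$

**Part (a): lower bound on the trace.** Let $A,U$ be the blocks of $W$, and let $m=\lceil kd\log^2d\rceil$, which is at most $d^2/\log^7d$. Fewer than $m$ tasks have $g_\tau^\top Uv_\tau\ge\sqrt N$. Otherwise, Lemma B.2(a) and (15) would give $m\le Ckd^2/N\le CkdR^2$, which is false for large $d$.

All margins of $W$ are at least $s_*$. By (4), fewer than $m$ tasks have $\xi_\tau^\top Av_\tau\le s_*-1$. Lemma C.2 holds for all halfspaces at once, so for this $A$ and a fresh pretraining task,
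$$\mathbb P(\xi^\top Av\le s_*-1)\le C\beta^{-1}\log^2d.\tag{16}$$

Fix $\eta\in(0,1)$, put $w=A^\top\xi$, and consider the event
$$F=\{w^\top\mu\le s_*-1+(1-\eta)R_*\|w\|\}.$$
By (5), the left side of (16) is at least $\mathbb P(F)\,\Phi(-(1-\eta)R_*)$. Hence $\mathbb P(F)\to0$. Outside $F$, the inequality $\|w\|\ge w^\top\mu/R$ gives
$$\frac{w^\top\mu}{R^2}\ge\frac{\gamma-1}{\gamma-1+\eta}-o(1).$$
The variable $w^\top\mu/R^2$ has mean $\operatorname{tr}(AP)/k$ and second moment at most $|A|^2\,\mathbb E\|\xi\|^2/R^2=O(1)$. By Cauchy–Schwarz, the event $F$ contributes $o(1)$ to its mean. Since $\eta$ is arbitrary, $\operatorname{tr}(AP)\ge(1-o(1))k$. With (15),
$$\|W-\Pi\|_F^2=\|W\|_F^2-2\operatorname{tr}(AP)+k=o(k).$$
The remaining claims of (a) follow from the definition of $k_{\rm eff}$, Lemma 2.2(ii) and Remark 2.1.

**Part (b).** Here $B_{\rm err}=kd\,\beta^{1-\gamma^2+o(1)}$. Let $\Lambda=NB_{\rm err}/d^2$, which exceeds $k$ for large $d$. We must show that $k_{\rm eff}(W_{\rm MM})=\Lambda d^{o(1)}$. Once $W_{\rm MM}$ is shown to exist, the lower bound follows from Theorem 3.3.

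Let $J=\{\tau:S_\tau\le1\}$. By (14) and Markov's inequality, whp
$$|J|\le B_{\rm err}\,d^{o(1)}\le(d-k)\,d^{1-c_0/2}.$$
Take $D$ from Lemma B.4 with $n=d-k$, and set $W'=\Pi+T\sqrt{N/d}\,QD$. Its margin on task $\sigma$ is
$$S_\sigma+T\,\frac{\|g_\sigma\|}{\sqrt d}\big(\mathbf 1_{\sigma\in J}+O(d^{-c'})\big)\ge\frac12 .$$
Thus $W_{\rm MM}$ exists, and
$$\|W_{\rm MM}\|_F^2\le4\big(k+2T^2N|J|/d^2\big)\le\Lambda d^{o(1)}.\tag{17}$$

Let $A,U$ now be the blocks of $W_{\rm MM}$. Averaging the constraints of (1) gives
$$1\le\|A\|_F\Big\|\frac1B\sum_\tau\xi_\tau v_\tau^\top\Big\|_F+\frac{\|U\|_F}{\sqrt N}\Big\|\frac1B\sum_\tau g_\tau v_\tau^\top\Big\|_F.$$
The two averages have expected squared norms at most $R^4/k+CR^2d/B\le CR^4/k$ and $2d^2/B$, respectively. By Markov's inequality and (17), the second term is whp at most $d^{o(1)}\sqrt{\Phi(-R)}=o(1)$. The first term is therefore at least $1/2$, which gives $|A|\ge d^{-o(1)}$. By (4) and (17), $k_{\rm eff}(W_{\rm MM})\le\Lambda d^{o(1)}$. ∎

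## Appendix C. Additional Lemmas

**Lemma C.1** ([14], Theorem 3.2 of the arXiv version, with $r=K=1$ and $K'=2$). *Let $X_1,\dots,X_B\in\mathbb R^n$ be independent and centered, with $\|y^\top X_\tau\|_{\psi_1}\le\psi$ for all unit vectors $y$. Let $1\le m\le B$ and $\epsilon\in(0,1/4)$ satisfy $m\log^2\frac{2B}{\epsilon m}\le\epsilon^2n$. With probability at least*
$$1-\exp\Big(-c\sqrt m\,\log\frac{2B}{\epsilon m}\Big)-\mathbb P\Big(\max_\tau\|X_\tau\|\ge2\sqrt n\Big),$$
*every $z\in\mathbb R^B$ with at most $m$ nonzero entries satisfies*
$$\Big|\,\Big\|\sum_\tau z_\tau X_\tau\Big\|^2-\sum_\tau z_\tau^2\|X_\tau\|^2\Big|\le C(\psi+2)^2\,\epsilon n\,\|z\|^2.$$
*The constants $c,C$ are absolute.*

**Lemma C.2** (relative Vapnik–Chervonenkis bound; [16], Theorem 5.1, combined with Sauer's lemma). *Let $\mathcal H$ be a class of events of VC dimension at most $V\le B$, and let $\hat{\mathbb P}$ be the empirical measure of $B$ independent samples. With probability at least $1-e^{-V}$, every $H\in\mathcal H$ satisfies*
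$$\mathbb P(H)\le2\,\hat{\mathbb P}(H)+C\,\frac VB\log\frac{2eB}V,$$
*where $C$ is absolute.*
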